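# Componentwise Risk of Order-Preserving Estimators for ANOVA Models with Tree and General Order Restrictions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the normal one-way ANOVA model whose means obey a known partial order. Under a tree ordering, the maximum likelihood estimator (MLE) of an individual mean can be far worse than the sample mean. We ask whether any estimator that obeys the order can avoid this. The inflation factor of an estimator is the largest ratio, over all components and all ordered means, of its mean squared error to that of the sample mean. For known variance and every finite partial order, we show that the smallest attainable inflation factor, under the least favorable sample sizes, is $1+\log d+\log\log(ew)$ up to absolute constants. Here $w$ is the size of the largest antichain comparable with a single element, and $d$ is the largest minimum degree of a two-layer suborder. The corresponding factor of the MLE is of order $w$. For the tree ordering with $q$ treatments, we find the optimal factor up to constants for every choice of sample sizes, and its largest value is $(2+o(1))\log\log q$. When the treatment samples have equal size, an order-preserving estimator that is stochastically no worse than the sample mean in every component exists for all $q$ if and only if the control sample is at least as large as a treatment sample.

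*Key Words*: Order restriction, Tree ordering, Isotonic regression, Componentwise risk, Minimax lower bound, ANOVA.

## 1. Introduction

When population means are known to be ordered, two things are usually asked of their estimates. They should satisfy the order, and none of them should be less accurate than the corresponding sample mean. Under the simple ordering $\theta_1\le\cdots\le\theta_k$, the MLE meets both requirements. Lee (1981) proved this for the mean squared error (MSE), and Kelly (1989) proved it for the whole distribution of the absolute error. Inatsu (n.d.) cites these results as a motivation for order-restricted models, and derives the criteria $\mathrm{AIC_{TO}}$ and $\mathrm{TO}C_p$ for choosing among MLEs under the tree ordering (TO) $\theta_0\le\theta_j$ $(j=1,\dots,q)$.

Under the TO, however, the MLE fails the second requirement. Lee (1988) showed that it estimates the control mean $\theta_0$ worse than the sample mean does when there are many treatments. Hwang and Peddada (1994) found a similar failure for confidence intervals and proposed other estimators for general orders. Further analyses and remedies are given by Cohen and Sackrowitz (2002), Chaudhuri and Perlman (2005) and Betcher and Peddada (2009). Al-Ghattas (2026) describes a different failure of constrained least squares, concerning total risk. These results leave open whether the fault lies with particular estimators or whether the two requirements are incompatible. To our knowledge, no lower bound showing such an incompatibility has been given.

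In this paper, we show that the requirements are incompatible in general, and we measure the conflict for every finite order. Suppose that the variance is known. Let $\kappa$ be the smallest factor by which an order-preserving estimator must inflate the MSE of some component, in the worst case over the means and the sample sizes. Let $\kappa_{\mathrm{ML}}$ be the factor of the MLE. We prove

$$\kappa\asymp 1+\log d+\log\log(ew),\qquad \kappa_{\mathrm{ML}}\asymp w,$$

where $d$ and $w$ are combinatorial parameters defined in Subsection 2.2. For the TO, $\kappa=(2+o(1))\log\log q$, whereas $\kappa_{\mathrm{ML}}\asymp q$. Thus most of Lee's phenomenon can be removed, but not all of it.

The lower bounds cover every order-preserving procedure. This includes posterior means under priors supported by the order, and it includes selection or averaging by $\mathrm{AIC_{TO}}$ or $\mathrm{TO}C_p$ among submodels of a given TO. The upper bounds are attained by explicit estimators.

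Section 2 introduces the model and treats the MLE. Section 3 is devoted to the TO, and Section 4 proves the result for general orders. Section 5 shows that equal sample sizes do not remove the conflict, and Section 6 concludes. The more technical proofs are collected in the Appendices.

## 2. ANOVA model with an order restriction

### 2.1. Model and inflation factor

Let $(V,\preceq)$ be a partially ordered set of $k$ clusters. Cluster $i$ has $n_i\ge1$ observations from $N(\theta_i,\sigma^2)$, and all observations are independent. The sample means are

$$X_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma_i^2),\qquad \sigma_i^2=\sigma^2/n_i .$$

The mean vector lies in $\Theta=\{\boldsymbol\theta\in\mathbb R^V\mid \theta_i\le\theta_j \text{ whenever } i\preceq j\}$. We take $\sigma$ to be known, which only strengthens the lower bounds. Remark 4.1 treats unknown $\sigma$.

An estimator $\boldsymbol\delta$ is a function of the sample means and of an independent random element whose law does not depend on $\boldsymbol\theta$. This allows both the use of residuals and randomization. We call $\boldsymbol\delta$ *order-preserving* if it takes values in $\Theta$. Its *inflation factor* is

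$$r(\boldsymbol\delta)=\sup_{\boldsymbol\theta\in\Theta}\ \max_{i\in V}\ \frac{\mathrm E[(\delta_i-\theta_i)^2]}{\sigma_i^2}. \tag{2.1}$$

With $\boldsymbol n=(n_i)$ and $\hat{\boldsymbol\theta}$ the MLE on $\Theta$, define

$$\kappa(V,\boldsymbol n)=\inf_{\boldsymbol\delta\text{ order-preserving}} r(\boldsymbol\delta),\qquad \kappa(V)=\sup_{\boldsymbol n}\kappa(V,\boldsymbol n),\qquad \kappa_{\mathrm{ML}}(V)=\sup_{\boldsymbol n}r(\hat{\boldsymbol\theta}).$$

These quantities do not depend on $\sigma$, and they are unchanged when the order is reversed. We always have $\kappa(V,\boldsymbol n)\ge1$. Indeed, $\theta_i$ can range over an arbitrarily long interval with the other means fixed, and the minimax risk on such an interval tends to $\sigma_i^2$.

We also use a bounded version. Restrict the supremum in (2.1) to $\Theta\cap[0,u]^V$, take the infimum over order-preserving $\boldsymbol\delta$, and then take the supremum over $u>0$. The result is denoted by $\kappa^b(V,\boldsymbol n)$. Clearly $\kappa^b(V,\boldsymbol n)\le\kappa(V,\boldsymbol n)$.

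### 2.2. Notation and lemmas

We write $a\asymp b$ when $a/b$ lies between two positive absolute constants. We put $x_+=\max(x,0)$ and $x_-=(-x)_+$, and $\bar\Phi$ denotes the standard normal upper tail.

A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable elements. The *width* of a set is the size of its largest antichain. A set of width $s$ can be partitioned into $s$ chains (Dilworth, 1950). A set whose longest chain has $s$ elements can be partitioned into $s$ antichains (Mirsky, 1971). Put $D(i)=\{j\mid j\preceq i\}$ and $U(i)=\{j\mid j\succeq i\}$. A *lower set* contains $D(i)$ whenever it contains $i$, and an *upper set* is defined likewise with $U(i)$.

Our two parameters are as follows.

- $w=w(V)$ is the largest width of $D(i)\cup U(i)$ over $i\in V$.
- $d=d(V)$ is the largest positive integer for which there are disjoint non-empty antichains $F$ and $G$ such that each element of $F$ lies below at least $d$ elements of $G$, and each element of $G$ lies above at least $d$ elements of $F$. We put $d=1$ if $V$ is an antichain.

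The simple ordering has $d=w=1$. The TO has $d=1$ and $w=q$. Further examples appear in Table 4.1.

Consider two disjoint antichains, and join $a$ in the first to $b$ in the second when $a\prec b$. By the definition of $d$, every non-empty subgraph has a vertex of degree at most $d$. Removing such vertices one at a time shows that

$$\text{this graph can be oriented so that at most } d \text{ edges leave each vertex.} \tag{2.2}$$

The first lemma describes the structure of an arbitrary order in terms of $d$ and $w$.

**Lemma 2.1.** Put $\ell=1+\lfloor\log_2w\rfloor$ and $g=8d^2\ell$. The set $V$ can be partitioned into a lower set $A$ and an upper set $B$, and each of these into chains called *tracks*, so that the following hold.

(1) $D(a)$ has width at most $d$ for $a\in A$, and $U(b)$ has width at most $d$ for $b\in B$.

(2) A subset of $A$ or of $B$ with width at most $s$ meets at most $gs$ tracks.

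(3) Join a track in $A$ to a track in $B$ when an element of one is comparable with an element of the other. These edges can be oriented so that at most $gd^2$ of them leave each track.

The second lemma says that a shift in one of many means cannot be detected. It is a form of the standard mixture argument for sparse signals (see Ingster and Suslina, 2003).

**Lemma 2.2.** Let $\mathrm P$ be the law of the data under any mean vector, not necessarily in $\Theta$. For $j$ in a non-empty set $J\subset V$, let $\mathrm P_j$ be obtained by adding $\mu_j\sigma_j$ to the $j$th mean. For $1<p\le2$, put $S=\sum_{j\in J}e^{-p\mu_j^2/2}$ and $\pi_j=e^{-p\mu_j^2/2}/S$. Then every statistic $f$ with values in $[0,1]$ satisfies

$$\Big|\sum_{j\in J}\pi_j\mathrm E_j[f]-\mathrm E[f]\Big|\le S^{-(1-1/p)} .$$

**Lemma 2.3.** If $W\subset V$ carries the induced order, then $\kappa(V)\ge\kappa^b(W,\boldsymbol n)$ for all sample sizes $\boldsymbol n$ on $W$.

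Lemma 2.1 is proved in Appendix 1, and Lemmas 2.2 and 2.3 in Appendix 2.

We also use two elementary bounds. If $K\ge1$ and $\mathrm P(|\xi|>x)\le Ke^{-x^2/2}$ for all $x\ge0$, then integration of the tail gives

$$\mathrm E[\xi^2]\le2\log K+2,\qquad \mathrm E[(|\xi|-\lambda)_+^2]\le2Ke^{-\lambda^2/2}\quad(\lambda\ge0). \tag{2.3}$$

For a standard normal $Z$ we may take $K=1$, and symmetry gives $\mathrm E[(Z-\lambda)_+^2]\le e^{-\lambda^2/2}$.

### 2.3. Maximum likelihood estimator

The MLE minimizes $\sum_i n_i(X_i-\theta_i)^2$ over $\Theta$. Its worst-case behavior is governed by $w$ alone.

**Theorem 2.1.** For every finite order, all sample sizes, all $\boldsymbol\theta\in\Theta$ and all $x>0$,

$$\mathrm P(|\hat\theta_i-\theta_i|>x\sigma_i)\le2^{w+1}e^{-x^2/2}. \tag{2.4}$$

Moreover, $w/156\le\kappa_{\mathrm{ML}}(V)\le5w$.

The proof is given in Appendix 3.

## 3. The tree ordering

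In this section $V=\{0,1,\dots,q\}$, with $0\prec j$ for $j\ge1$ and no other relations. Put $\rho_j=n_j/n_0$, and scale so that $\sigma_0=1$. Then $\sigma_j^2=1/\rho_j$.

### 3.1. When can the sample means be matched?

We say that $\boldsymbol\delta$ is *stochastically no worse* than the sample means if

$$\mathrm P(|\delta_i-\theta_i|>x)\le\mathrm P(|X_i-\theta_i|>x)\quad\text{for all } i\in V,\ x>0,\ \boldsymbol\theta\in\Theta .$$

**Theorem 3.1.** Under the TO, the following hold.

(1) If $\rho_j\le1$ for all $j$, then the order-preserving estimator $\delta_0=X_0$, $\delta_j=\max(X_0,X_j)$ is stochastically no worse than the sample means.

(2) Fix $\rho>1$ and let $\rho_j=\rho$ for all $j$. For all sufficiently large $q$, no order-preserving estimator is stochastically no worse than the sample means.

(3) If in addition $\rho>\sqrt2$, then $\liminf_{q\to\infty}\kappa(V,\boldsymbol n)>1$.

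Part (1) is an elementary two-sample calculation of the kind found in Kushary and Cohen (1989). The new content is in (2) and (3).

*Proof.* (1) Put $\Delta=\theta_j-\theta_0\ge0$, so that $\delta_j-\theta_j=\max(\varepsilon_0-\Delta,\varepsilon_j)$. By independence, the required inequality is equivalent to

$$\frac{\bar\Phi(\Delta+x)}{\bar\Phi(\Delta-x)}\le\frac{\bar\Phi(x/\sigma_j)}{\bar\Phi(-x/\sigma_j)} .$$

The left side is non-increasing in $\Delta$ because $\bar\Phi$ is log-concave. At $\Delta=0$ the inequality holds because $\sigma_j\ge1$.

(2) and (3). Suppose that, along a sequence $q\to\infty$, there are order-preserving estimators with $r(\boldsymbol\delta)\le1+o(1)$. This is the case if either assertion fails.

Define $T$ by $8\rho T^2=\log q$, and let $\tau$ be uniform on $[-T,T]$. For fixed $a>0$ and an independent standard normal $Z$,

$$\mathrm E[\tau\mid\tau+aZ]-(\tau+aZ)=-a\,\mathrm E[Z\mid\tau+aZ]\to0\quad\text{in }L^2. \tag{3.1}$$

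Indeed, the conditional law of $Z$ is a standard normal truncated to an interval whose ends tend to $\mp\infty$ in probability, and the conditional means are bounded in $L^4$.

Consider two joint laws of the parameters and the data. Under $\mathrm P_0$, we have $\theta_0=\tau$ and all treatment means equal $T$. Under $\bar{\mathrm P}$, a treatment $I$ is chosen uniformly, $\theta_0=\theta_I=\tau$, and the other treatment means equal $T$. Both priors are supported by $\Theta$.

Let $\hat\tau=\mathrm E_0[\tau\mid X_0]$, which is the posterior mean under $\mathrm P_0$. Then

$$1+o(1)\ge\mathrm E_0[(\delta_0-\tau)^2]=\mathrm E_0[(\hat\tau-\tau)^2]+\mathrm E_0[(\delta_0-\hat\tau)^2].$$

By (3.1), it follows that $\delta_0-X_0\to0$ in $\mathrm P_0$-probability.

Apply Lemma 2.2 conditionally on $\tau$, with $p=2$. Since $S\ge qe^{-4\rho T^2}=\sqrt q$, we also have $\delta_0-X_0\to0$ in $\bar{\mathrm P}$-probability. As $\delta_I\ge\delta_0$, we obtain

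$$\delta_I\ge X_0+o_{\bar{\mathrm P}}(1). \tag{3.2}$$

Hence $\liminf\bar{\mathrm P}(\delta_I-\tau>x)\ge\bar\Phi(x)$. When $\rho>1$ and $x$ is large, this exceeds $2\bar\Phi(x\sqrt\rho)$, which proves (2).

For (3), put $M=(X_0+\rho X_I)/(1+\rho)$. Under $\bar{\mathrm P}$, the posterior mean of $\tau$ given $I$ and the data is $\bar{\mathrm E}[\tau\mid M]$. By (3.1), it differs from $M$ by a term tending to zero in $L^2$. The same decomposition of the risk, together with (3.2) and Fatou's lemma, gives

$$\liminf\rho\,\bar{\mathrm E}[(\delta_I-\tau)^2]\ge\rho\Big\{\frac1{1+\rho}+\bar{\mathrm E}[(X_0-M)_+^2]\Big\}=\frac{\rho(2+\rho)}{2(1+\rho)},$$

because $X_0-M\sim N(0,\rho/(1+\rho))$. The right side exceeds 1 when $\rho>\sqrt2$, a contradiction. □

### 3.2. The optimal inflation factor for given sample sizes

Define

$$t^*=t^*(\boldsymbol n)=\min\Big\{t\ge1\ \Big|\ \sum_{j:\,\rho_j>e^t}e^{-t\rho_j}\le1\Big\}.$$

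The minimum exists because the sum is non-increasing and right-continuous in $t$, and vanishes for large $t$. If all $\rho_j$ equal $\rho$, then

$$t^*=\max\{1,\min(\log\rho,\ \rho^{-1}\log q)\}. \tag{3.3}$$

**Theorem 3.2.** Under the TO, the following hold.

(1) For all $q$ and $\boldsymbol n$, $\kappa(V,\boldsymbol n)\le2(\sqrt{t^*}+1)^2$.

(2) For each $\epsilon>0$ there is $t_\epsilon$, depending only on $\epsilon$, such that $\kappa^b(V,\boldsymbol n)\ge(2-\epsilon)t^*$ whenever $t^*\ge t_\epsilon$.

Consequently, $\kappa(V,\boldsymbol n)\asymp t^*$ for all $q$ and $\boldsymbol n$, and $\kappa(V)=(2+o(1))\log\log q$ as $q\to\infty$.

*Proof.* (1) Put $\lambda=\sqrt{2t^*}$ and $J=\{j\mid\rho_j>e^{t^*}\}$. Define

$$\delta_0=\min\Big(X_0-\lambda,\ \min_{j\in J}X_j\Big),\qquad\delta_j=\max(\delta_0,X_j).$$

For $j\in J$ we have $\delta_j=X_j$. For any other treatment,

$$\rho_j\mathrm E[(\delta_j-\theta_j)^2]\le\rho_j\mathrm E[\varepsilon_j^2+(\varepsilon_0-\lambda)_+^2]\le1+\rho_je^{-t^*}\le2 .$$

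For the control,

$$|\delta_0-\theta_0|\le\lambda+\max\Big\{|\varepsilon_0|,\ \max_{j\in J}(-\varepsilon_j-\lambda)_+\Big\}.$$

The second moment of the maximum is at most $1+\sum_{j\in J}\rho_j^{-1}e^{-t^*\rho_j}\le2$. Hence the MSE of $\delta_0$ is at most $(\lambda+\sqrt2)^2$, which proves (1).

(2) We combine Lemma 2.2 with a change of measure in the style of Brown and Low (1996). Fix $p\in(1,2]$, let $t^*$ be large, and put

$$t=t^*-1,\qquad u^2=2t/p^2,\qquad\eta=e^{-t(1-1/p)^2},\qquad J=\{j\mid\rho_j>e^t\}.$$

By the definition of $t^*$, we have $\sum_{j\in J}e^{-t\rho_j}>1$. Consider the following laws.

- Under $\mathrm P_*$, all means equal $u$.
- Under $\mathrm P_j$, $\theta_0=\theta_j=0$ and the other means equal $u$.
- Under $\mathrm P_{*j}$, $\theta_j=0$ and the other means equal $u$. This mean vector is not in $\Theta$ and serves only for comparison.

Let $\boldsymbol\delta$ be order-preserving, with inflation factor $r$ on $\Theta\cap[0,u]^V$. We may assume $r\le2t$, since otherwise the required bound holds. Put $\mathcal E=\{\delta_0>1\}$. For $j\in J$,

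$$\mathrm P_j(\mathcal E)\le\mathrm P_j(\delta_j>1)\le r/\rho_j\le2te^{-t}.$$

Since $d\mathrm P_{*j}/d\mathrm P_j=\exp(uX_0-u^2/2)$, Hölder's inequality gives

$$\mathrm P_{*j}(\mathcal E)\le e^{(p-1)u^2/2}(2te^{-t})^{1-1/p}\le2t\eta .$$

Now apply Lemma 2.2 to $\mathrm P_*$ and the laws $\mathrm P_{*j}$, $j\in J$. Here $S=\sum_{j\in J}e^{-t\rho_j/p}\ge e^{t(1-1/p)}$, so $\mathrm P_*(\mathcal E)\le(2t+1)\eta$. Therefore

$$r\ge\mathrm E_*[(\delta_0-u)^2]\ge(u-1)^2\{1-(2t+1)\eta\}=(2/p^2-o(1))\,t^* .$$

The $o(1)$ term depends only on $p$ and $t^*$. Choosing $p$ close to 1 proves (2).

Together with $\kappa\ge1$, parts (1) and (2) give $\kappa(V,\boldsymbol n)\asymp t^*$. The sum defining $t^*$ is at most $q\exp(-te^t)$, so $t^*\le\log\log q$ for large $q$. Conversely, (3.3) with $\rho=\lfloor\log q/\log\log q\rfloor$ gives $t^*=(1-o(1))\log\log q$. This proves the last assertion. □

## 4. General order restrictions

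The following is our main result.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that every finite partially ordered set $V$ satisfies

$$c\{1+\log d+\log\log(ew)\}\le\kappa(V)\le C\{1+\log d+\log\log(ew)\}.$$

For all sample sizes, the estimator constructed in Subsection 4.2 has inflation factor at most $200\log(8d^4\ell^2)$, where $\ell=1+\lfloor\log_2w\rfloor$.

Table 4.1 lists some consequences of Theorems 2.1 and 4.1.

**Table 4.1** Worst-case inflation factors, up to absolute constants ($q\ge3$)

| Order | $d$ | $w$ | Best estimator | MLE |
|---|---|---|---|---|
| Simple or umbrella ordering | $1$ | $\le2$ | $1$ | $1$ |
| TO, or any rooted tree with $q$ leaves | $1$ | $q$ | $\log\log q$ | $q$ |
| $q$ treatments between two controls | $1$ | $q$ | $\log\log q$ | $q$ |
| $h$ controls below $q\ge h$ treatments | $h$ | $q$ | $\log h+\log\log q$ | $q$ |
| $q\times q$ matrix ordering | $\asymp q$ | $q$ | $\log q$ | $q$ |

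### 4.1. Lower bound

We call an order *two-layer* if it has no chain of three elements.

**Lemma 4.1.** For a two-layer order with equal sample sizes, and for $1<p\le2$,

$$\kappa^b(V,\boldsymbol n)\ge\frac{\log d}{2p^2}\Big\{1-4d^{-(1-1/p)^2}\Big\}.$$

*Proof.* Assume $d\ge2$ and $\sigma_i=1$. Take $F$ and $G$ as in the definition of $d$, and let $\mathcal R$ be the set of pairs $(a,b)\in F\times G$ with $a\prec b$. Put $u^2=2p^{-2}\log d$ and $\eta=d^{-(1-1/p)^2}$.

Start from the mean vector equal to 0 on the minimal elements and to $u$ elsewhere. For $a\in F$, let $\mathrm P_a$ be obtained by raising $\theta_a$ to $u$. For $b\in G$, let $\mathrm P_b$ be obtained by lowering $\theta_b$ to 0. These mean vectors belong to $\Theta$. Let $\mathrm P_{ab}$ be obtained by making both changes.

Let $\boldsymbol\delta$ be order-preserving, with inflation factor $r$ on $\Theta\cap[0,u]^V$. Truncating its components to $[0,u]$ preserves the order and does not increase any error, so we assume this has been done. Put $f_a=(1-\delta_a/u)^2$ and $f_b=(\delta_b/u)^2$. For $(a,b)\in\mathcal R$, the inequality $\delta_a\le\delta_b$ implies $f_a+f_b\ge1/2$.

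Fix $a$, and average over the at least $d$ elements $b\in G$ above it. Lemma 2.2 applies with $S\ge d^{1-1/p}$, so the average of $\mathrm E_{ab}[f_a]$ is at most

$$\mathrm E_a[f_a]+\eta\le r/u^2+\eta .$$

The same bound holds for the average of $\mathrm E_{ab}[f_b]$ with $b$ fixed. Thus

$$\frac{\#\mathcal R}2\le\sum_{(a,b)\in\mathcal R}\mathrm E_{ab}[f_a+f_b]\le2\,\#\mathcal R\,\Big(\frac r{u^2}+\eta\Big),$$

and so $r\ge u^2(1/4-\eta)$. □

*Proof of the lower bound in Theorem 4.1.* The antichains in the definition of $d$ induce a two-layer order with the same value of $d$. Lemmas 2.3 and 4.1, with $p=2$, give $\kappa(V)\ge(\log d)/10$ once $d$ exceeds an absolute constant.

An antichain of size at least 2 in $D(i)\cup U(i)$ lies entirely above $i$ or entirely below $i$. Hence, if $w\ge2$, then $V$ contains a TO with $w$ treatments or its reverse. Use Lemma 2.3 and Theorem 3.2 (2) with the sample sizes chosen at the end of the proof of that theorem. This gives $\kappa(V)\ge\log\log w$ once $w$ exceeds an absolute constant.

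These two bounds and $\kappa(V)\ge1$ give the result. □

### 4.2. An estimator attaining the bound

The following lemma turns preliminary estimates into ordered ones and limits which errors can reach each component. The relation $i\to j$ may be read as "$i$ yields to $j$ when their estimates conflict".

**Lemma 4.2.** Let $\to$ be a reflexive relation on $V$ such that $i\to j$ or $j\to i$ for every comparable pair. For $\boldsymbol Y\in\mathbb R^V$, put

$$\delta_i=\max_{a\preceq i}\ \ \min_{b\succeq a,\ a\to b}Y_b . \tag{4.1}$$

Then $\boldsymbol\delta\in\Theta$, and

$$\min_{b\succeq i,\ i\to b}Y_b\ \le\ \delta_i\ \le\ \max_{a\preceq i,\ i\to a}Y_a . \tag{4.2}$$

*Proof.* The range of the outer maximum grows with $i$, so $\boldsymbol\delta\in\Theta$. Taking $a=i$ gives the left inequality. For the right inequality, let $a\preceq i$. If $a\to i$, the inner minimum is at most $Y_i$. Otherwise $i\to a$, and the inner minimum is at most $Y_a$. □

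We now choose $\boldsymbol Y$ and $\to$. Take $A$, $B$, the tracks and their orientation from Lemma 2.1. Put

$$m=gd^2=8d^4\ell,\qquad\lambda^2=2\log(m\ell),\qquad s_i=\sigma\,2^{-\lfloor\log_4n_i\rfloor}.$$

The *scale* $s_i$ satisfies $\sigma_i\le s_i<2\sigma_i$. Split each track into *blocks* according to the value of $s_i$. Each block is a chain. Let $\tilde X_i$ be the MLE of $\theta_i$ computed from the block of $i$ alone, and define

$$Y_i=\tilde X_i-\lambda s_i\quad(i\in A),\qquad Y_i=\tilde X_i+\lambda s_i\quad(i\in B).$$

Then $\boldsymbol Y$ is non-decreasing along each block.

Set $i\to i$ for all $i$. For distinct comparable $i$ and $j$, set $i\to j$ in the following two cases.

(R1) $s_j\le s_i\sqrt\ell$, and one of these holds:

- $i,j\in A$ and $j\prec i$;
- $i,j\in B$ and $i\prec j$;
- one of $i,j$ is in $A$, the other is in $B$, and the edge between their tracks leaves the track of $i$.

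(R2) $s_j<s_i/\sqrt\ell$.

If two scales differ by a factor greater than $\sqrt\ell$, then (R2) holds in one direction. Otherwise (R1) holds in one direction. Hence Lemma 4.2 applies, and our estimator is (4.1).

*Proof of the upper bound in Theorem 4.1.* Put $e_j=\tilde X_j-\theta_j$. Applying (2.4) to a block, for which $w=1$, gives

$$\mathrm P(|e_j|>xs_j)\le4e^{-x^2/2}. \tag{4.3}$$

Fix $i$. For each of the two rules and each block, consider the elements $j$ of the block with $i\to j$ by that rule. Retain the largest one below $i$ and the smallest one above $i$, when they exist. This gives non-random sets $J_1$ and $J_2$. Since $\boldsymbol Y$ is monotone on blocks, only $i$ and these retained elements matter in (4.2).

We count the retained elements at each scale. Suppose $i\in A$. By Lemma 2.1, rule (R1) involves at most $gd$ tracks below $i$ and at most $m$ tracks above $i$. The case $i\in B$ is symmetric. Thus $J_1$ has at most $2m$ elements at each scale. The set $D(i)\cup U(i)$ meets at most $2gw$ tracks, so $J_2$ has at most $4mw$ elements at each scale.

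Under (R1), either $j\prec i$ and $j\in A$, or $j\succ i$ and $j\in B$. In the first case $Y_j-\theta_i\le e_j-\lambda s_j$. In the second case $\theta_i-Y_j\le-e_j-\lambda s_j$. Therefore (4.2) gives $|\delta_i-\theta_i|\le\max(T_0,T_1,T_2)$, where

$$T_0=|e_i|+\lambda s_i,\qquad T_1=\max_{j\in J_1}(|e_j|-\lambda s_j)_+,\qquad T_2=\max_{j\in J_2}(|e_j|+\lambda s_j),$$

and an empty maximum is zero.

We bound these terms using (2.3) and (4.3). No independence among the $e_j$ is needed. First,

$$\mathrm E[T_0^2]\le2(\lambda^2+5)s_i^2 .$$

Next, summing over the dyadic scales $s\le s_i\sqrt\ell$,

$$\mathrm E[T_1^2]\le\sum_s2m\cdot8s^2e^{-\lambda^2/2}\le\frac{64}3\,m\ell e^{-\lambda^2/2}s_i^2\le22s_i^2 .$$

Finally, use a union bound within each scale and sum over $s<s_i/\sqrt\ell$. Since $2\log m\le\lambda^2$ and $\log w\le\ell$,

$$\mathrm E[T_2^2]\le\sum_s2s^2\{\lambda^2+2\log(16mw)+2\}\le\frac83(2\lambda^2+10)s_i^2 .$$

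Adding the three bounds, and using $s_i<2\sigma_i$ and $\lambda^2>4$, we get

$$\mathrm E[(\delta_i-\theta_i)^2]\le4(8\lambda^2+59)\sigma_i^2\le100\lambda^2\sigma_i^2=200\log(8d^4\ell^2)\,\sigma_i^2 .$$

Since $\ell\asymp\log(ew)$, the theorem follows. □

**Remark 4.1.** The upper bound extends, with a larger constant, to unknown $\sigma$ when $\nu=\sum_in_i-k\ge2\log(m\ell)$. The blocks and the relation $\to$ do not involve $\sigma$. In the shifts, replace $\sigma$ by $\hat\sigma$, where $\hat\sigma^2$ is the pooled unbiased variance estimator, and take $\lambda^2=4\log(m\ell)$. Condition on $\hat\sigma$, which is independent of the sample means. The proof then needs only $\mathrm E[\hat\sigma^2]=\sigma^2$ and

$$\mathrm E\big[e^{-\lambda^2\hat\sigma^2/(2\sigma^2)}\big]=(1+\lambda^2/\nu)^{-\nu/2}\le e^{-\lambda^2/4}=(m\ell)^{-1}.$$

**Remark 4.2.** Components involved in no order violation need not be altered. Given an order-preserving $\boldsymbol\delta$, replace $\delta_i$ by the median of $\min_{j\succeq i}X_j$, $\delta_i$ and $\max_{j\preceq i}X_j$. The new estimator is order-preserving, and it equals $X_i$ whenever $X_i$ violates no restriction. It lies between $\delta_i$ and $X_i$, so the inflation factor increases by at most 1.

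## 5. Balanced designs

For the TO, equal sample sizes remove the conflict by Theorem 3.1 (1). This section shows that they need not do so when there are many controls or many successive levels.

**Theorem 5.1.** For two-layer orders with equal sample sizes,

$$\kappa(V,\boldsymbol n)=\big(\tfrac12+o(1)\big)\log d\qquad(d\to\infty),$$

uniformly over all such orders.

*Proof.* The lower bound follows from Lemma 4.1 with $p$ close to 1.

For the upper bound, take $\sigma_i=1$ and $\lambda^2=(\log d)/2$. Put $Y_i=X_i-\lambda$ for minimal $i$ and $Y_i=X_i+\lambda$ otherwise. Orient the comparable pairs as in (2.2), and let $i\to j$ when $j=i$ or an edge points from $i$ to $j$. By (4.2), the estimator (4.1) satisfies

$$|\delta_i-\theta_i|\le\lambda+\max\Big\{|\varepsilon_i|,\ \max_{j\ne i,\ i\to j}(|\varepsilon_j|-2\lambda)_+\Big\}.$$

By (2.3), the second moment of the maximum is at most $1+2de^{-2\lambda^2}=3$. Hence $r(\boldsymbol\delta)\le(\lambda+\sqrt3)^2$. □

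**Theorem 5.2.** Let $V$ be the complete $q$-ary rooted tree with levels $0,\dots,H$, where $q\ge2$ and $H\ge1$, ordered so that ancestors lie below descendants. With equal sample sizes,

$$\kappa(V,\boldsymbol n)\asymp1+\log\min(q,H).$$

The proof is given in Appendix 4.

## 6. Conclusion

In the normal ANOVA model, estimates cannot in general both obey the order and match every sample mean. For known variance and least favorable sample sizes, the unavoidable inflation is of order $1+\log d+\log\log(ew)$, while that of the MLE is of order $w$. The term $\log d$ arises when many lower means are compared with many upper means. The term $\log\log(ew)$ arises when one imprecise mean is compared with many more precise ones. For the TO, the conflict can be avoided at the design stage by making the control sample at least as large as every treatment sample.

Three questions remain open. We have not characterized the orders with $\kappa(V)=1$ exactly. We have not located the MSE threshold of Theorem 3.1 within $1\le\rho\le\sqrt2$. For fixed sample sizes, our matching bounds cover only the orders of Sections 3 and 5.

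## Appendix 1: Proof of Lemma 2.1

We first treat orders for which $w$ is small.

**Lemma A.** An ordered set $W$ with $w(W)\le t$ can be partitioned into chains so that every subset of width at most $s$ meets at most $2t^2s$ of them.

*Proof.* Let $I$ be a maximal antichain of $W$. Assign each element of $W$ to an element of $I$ that is comparable with it or equal to it. The cell assigned to $x\in I$ has width at most $t$. Split each cell into at most $t$ chains.

Let $S$ have width at most $s$, and partition it into at most $s$ chains. If $S$ meets the cell of $x$, then $x$ is comparable with an element of one of these chains. It is therefore comparable with the largest or the smallest element of that chain. Each of these at most $2s$ end points is comparable with at most $t$ elements of $I$. Thus $S$ meets at most $2st$ cells. □

*Proof of Lemma 2.1.* Let $A$ be the set of $a$ for which $D(a)$ has width at most $d$, and let $B=V\setminus A$. Then $A$ is a lower set. Each $b\in B$ has an antichain of size $d+1$ strictly below it. If it also had one strictly above it, the two antichains would contradict the definition of $d$. This proves (1).

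For (2), we use a doubling argument similar to the heavy-path decomposition of a tree (Sleator and Tarjan, 1983). For $a\in A$, let $h(a)$ be the width of $U(a)\cap A$, so that $1\le h(a)\le w$. Partition $A$ into

$$A_j=\{a\in A\mid2^j\le h(a)<2^{j+1}\},\qquad j=0,\dots,\ell-1 .$$

We claim that $w(A_j)\le2d$. Let $a\in A_j$. An antichain below $a$ has at most $d$ elements by (1).

Now let $a_1,\dots,a_t\in A_j$ be an antichain in $U(a)$. Partition $U(a)\cap A$ into $h(a)$ chains. Each set $U(a_i)\cap A$ has width at least $2^j$, so it meets at least $2^j$ of these chains and contains their largest elements. Each largest element belongs to $A$, so it lies above at most $d$ of the $a_i$. Counting incidences gives

$$t\,2^j\le d\,h(a)<d\,2^{j+1},$$

which proves the claim.

Apply Lemma A to each non-empty $A_j$, and take the resulting chains as the tracks in $A$. A subset of $A$ of width at most $s$ meets at most $\ell\cdot2(2d)^2s=gs$ tracks. The same construction with the order reversed gives the tracks in $B$. This proves (2).

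For (3), represent each track in $A$ by its smallest element and each track in $B$ by its largest element. Since $A$ is a lower set, two tracks are joined exactly when their representatives $a\in A$ and $b\in B$ satisfy $a\prec b$.

A chain of representatives in $A$ lies in some $D(a)$ with $a\in A$. By (1) and (2), it has at most $gd$ elements. Hence the representatives in $A$ can be partitioned into at most $gd$ antichains, and the same holds in $B$. Apply (2.2) to each pair consisting of one antichain from $A$ and one from $B$. Every representative occurs in at most $gd$ pairs, so at most $gd^2$ edges leave it. □

## Appendix 2: Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Under $\mathrm P$, the likelihood ratios $L_j=d\mathrm P_j/d\mathrm P$ are independent, with $\mathrm E[L_j]=1$ and $\mathrm E[L_j^p]=e^{p(p-1)\mu_j^2/2}$. The quantity to be bounded is at most $\frac12\mathrm E|\sum_j\pi_j(L_j-1)|$. Symmetrization with independent random signs $\zeta_j$ bounds this by

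$$\mathrm E\Big|\sum_j\zeta_j\pi_jL_j\Big|\le\mathrm E\Big[\Big(\sum_j\pi_j^2L_j^2\Big)^{1/2}\Big]\le\Big(\sum_j\pi_j^p\,\mathrm E[L_j^p]\Big)^{1/p}=S^{(1-p)/p}.$$

The second inequality uses $p\le2$ and Jensen's inequality. □

*Proof of Lemma 2.3.* Fix $u>0$, and consider the model on $W$ with $\sigma=1$. For a positive integer $M$, define a model on $V$ with $\sigma^2=M$, sample sizes $Mn_i$ on $W$, and sample size 1 elsewhere. The sample means in $W$ have the same variances in both models.

Let $\boldsymbol\delta$ be order-preserving on $V$. Define $\boldsymbol\delta'$ on $W$ as follows. Simulate the missing sample means independently from $N(0,M)$, apply $\boldsymbol\delta$, restrict the result to $W$, and truncate it to $[0,u]$. This estimator is order-preserving.

An ordered vector $\boldsymbol\theta\in[0,u]^W$ extends to an ordered vector in $[0,u]^V$ by

$$\theta_v=\max\big(\{0\}\cup\{\theta_i\mid i\in W,\ i\preceq v\}\big).$$

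The total variation distance between the simulated means and those generated by this extension is at most $u\sqrt{k/M}$. The truncated squared error is at most $u^2$, so

$$n_i\mathrm E[(\delta_i'-\theta_i)^2]\le r(\boldsymbol\delta)+n_iu^3\sqrt{k/M}.$$

Take the infimum over $\boldsymbol\delta$, let $M\to\infty$, and then take the supremum over $u$. □

## Appendix 3: Proof of Theorem 2.1

Put $\omega_j=\sigma_j^{-2}$. We use a standard property of isotonic regression (see Robertson *et al.*, 1988).

**Lemma B.** Let $L$ be a lower set and $c\in\mathbb R$. If $S=\{j\in L\mid\hat\theta_j>c\}$ is non-empty, then $\sum_{j\in S}\omega_j(X_j-c)>0$.

*Proof.* Lowering $\hat{\boldsymbol\theta}$ on $S$ by a sufficiently small constant keeps it in $\Theta$. Optimality therefore gives $\sum_{j\in S}\omega_j(X_j-\hat\theta_j)\ge0$, and $\hat\theta_j>c$ on $S$. □

*Proof of Theorem 2.1.* Put $t=x\sigma_i$, and partition $D(i)\setminus\{i\}$ into at most $w$ chains. For each chain $\gamma$, let $M_\gamma$ be the maximum of $\sum\omega_j(\varepsilon_j-t)$ over its upper segments, including the empty one.

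The exponentials of $2t$ times these partial sums form a martingale with mean 1. Doob's inequality gives $\mathrm P(M_\gamma>y)\le e^{-2ty}$, and hence $\mathrm E[e^{tM_\gamma}]\le2$.

Suppose that $\hat\theta_i>\theta_i+t$. Apply Lemma B with $L=D(i)$ and $c=\theta_i+t$. The set $S$ contains $i$ and meets each chain in an upper segment. Also $\theta_j\le\theta_i$ on $S$. Hence

$$\omega_i(\varepsilon_i-t)+\sum_\gamma M_\gamma>0 .$$

The summands are independent, so Markov's inequality gives

$$\mathrm P(\hat\theta_i-\theta_i>t)\le\mathrm E[e^{t\omega_i(\varepsilon_i-t)}]\prod_\gamma\mathrm E[e^{tM_\gamma}]\le2^we^{-x^2/2}. \tag{B.1}$$

Reversing the order yields (2.4). By (2.3), $\kappa_{\mathrm{ML}}(V)\le2(w+1)\log2+2\le5w$.

For the lower bound, let $w\ge2$. After reversing the order if necessary, there is an element $v$ with an antichain $J$ of size $w$ strictly above it. Take $\boldsymbol\theta=\boldsymbol0$ and $\sigma^2=Mw$. Let $n_v=Mw$, let $n_j=M$ on $J$, and let all other sample sizes be 1. Put $t=\sqrt w/10$.

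Suppose that $\hat\theta_v>-t$. Apply Lemma B with $c=-t$, and with $L$ the lower set generated by $v$ and $\{j\in J\mid X_j<-t\}$. This gives

$$0<\Big\{X_v+t-\frac1w\sum_{j\in J}(X_j+t)_-\Big\}+\frac1{Mw}\sum_{i\notin J\cup\{v\}}|X_i+t| .$$

The last term tends to zero in probability as $M\to\infty$. The law of the expression in braces does not depend on $M$, and its variance is at most 2. Since $\mathrm E[(Z+0.1)_-]\ge0.29$, its mean is at most $-0.19\sqrt w$. Chebyshev's inequality gives

$$\limsup_{M\to\infty}\mathrm P(\hat\theta_v>-t)\le56/w .$$

As $\sigma_v=1$, we obtain $\kappa_{\mathrm{ML}}(V)\ge(w-56)/100$. Together with $\kappa_{\mathrm{ML}}(V)\ge1$, this gives $\kappa_{\mathrm{ML}}(V)\ge w/156$. □

## Appendix 4: Proof of Theorem 5.2

Take $\sigma_i=1$. We first prove the upper bound. The order-preserving estimator $\delta_i=\max_{j\preceq i}X_j$ has error at most $\max_{j\preceq i}|\varepsilon_j|$. By (2.3), its inflation factor is at most $2\log(H+1)+2$.

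Now consider the MLE. Since $D(i)$ is a chain, the proof of (B.1) gives $\mathrm P(\hat\theta_i-\theta_i>x)\le2e^{-x^2/2}$. If $\hat\theta_i<\theta_i-x$, then Lemma B with the order reversed gives a subtree $S$ rooted at $i$ such that $\sum_{j\in S}\varepsilon_j<-x\,\#S$. There are at most $\binom{qs}{s-1}\le(eq)^s$ such subtrees with $s$ vertices. Hence

$$\mathrm P(\hat\theta_i<\theta_i-x)\le\min\Big\{1,\sum_{s\ge1}\big(eq\,e^{-x^2/2}\big)^s\Big\}\le2eq\,e^{-x^2/2}.$$

By (2.3), $r(\hat{\boldsymbol\theta})\le2\log(2eq+2)+2$. The better of the two estimators gives the upper bound.

For the lower bound, we may assume $\min(q,H)>100$, because $\kappa\ge1$. Define $u>0$ by $e^{u^2}=\min(q,H)/100$. For a vertex $v$, let $\mathrm P_v$ have mean 0 on $D(v)$ and mean $u$ elsewhere. This mean vector belongs to $\Theta$.

Let $v_0\prec v_1\prec\cdots\prec v_H$ be a uniformly chosen path from the root to a leaf. For $1\le j\le H$, let $\mathrm P^{(j)}$ be obtained from $\mathrm P_{v_H}$ by raising the mean at $v_j$ to $u$.

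Let $\boldsymbol\delta$ be order-preserving with inflation factor $r$. For a fixed path, Lemma 2.2 with $p=2$ and the inequality $\delta_{v_j}\le\delta_{v_H}$ give

$$1-\frac{4r}{u^2}\le\mathrm P_{v_H}(\delta_{v_H}\le u/2)\le\frac1H\sum_{j=1}^H\mathrm P^{(j)}(\delta_{v_j}\le u/2)+\frac1{10}. \tag{C.1}$$

Fix $v_j$, and average $\mathrm P^{(j)}$ over the continuation $v_{j+1},\dots,v_H$. Let $\Lambda$ be the density of this mixture with respect to $\mathrm P_{v_{j-1}}$. Let $O$ be the number of vertices shared by two independent continuations. Then $\mathrm P(O\ge s)\le q^{-s}$, and

$$\mathrm E_{v_{j-1}}[(\Lambda-1)^2]=\mathrm E[e^{u^2O}]-1\le\sum_{s\ge1}(e^{u^2}/q)^s\le\frac1{99}.$$

Thus the mixture is within $1/10$ of $\mathrm P_{v_{j-1}}$ in total variation. Under $\mathrm P_{v_{j-1}}$ the mean at $v_j$ is $u$, so $\mathrm P_{v_{j-1}}(\delta_{v_j}\le u/2)\le4r/u^2$.

Averaging (C.1) over the path now yields $1-4r/u^2\le4r/u^2+1/5$. Therefore $r\ge u^2/10$, which together with $\kappa\ge1$ proves the lower bound. □

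## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Betcher, J. and Peddada, S. D. (2009). Statistical inference under order restrictions in analysis of covariance using a modified restricted maximum likelihood estimator. *Sankhyā B*, **71**, 79–96.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Chaudhuri, S. and Perlman, M. D. (2005). On the bias and mean-square error of order-restricted maximum likelihood estimators. *J. Statist. Plann. Inference*, **130**, 229–250.

Cohen, A. and Sackrowitz, H. B. (2002). Inference for the model of several treatments and a control. *J. Statist. Plann. Inference*, **107**, 89–101.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.*, **51**, 161–166.

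Hwang, J. T. G. and Peddada, S. D. (1994). Confidence interval estimation subject to order restrictions. *Ann. Statist.*, **22**, 67–93.

Inatsu, Y. (n.d.). Model selection criteria for ANOVA model with a tree order restriction. Manuscript, Hiroshima University.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kelly, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.*, **17**, 937–940.

Kushary, D. and Cohen, A. (1989). Estimating ordered location and scale parameters. *Statist. Decisions*, **7**, 201–213.

Lee, C. C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.*, **9**, 686–688.

Lee, C. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.*, **16**, 751–758.

Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly*, **78**, 876–877.

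Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.*, **26**, 362–391.
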